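# How much can autocorrelation help? Lower bounds for the sample covariance of stationary Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage methods for time series start from the premise that autocorrelation degrades the sample covariance. We show that it can also improve it, and we bound the improvement for $n$ observations of a zero-mean stationary Gaussian process in $p$ dimensions. (1) The total variance of the sample covariance is at least $2/3$ of its i.i.d. value, and this constant is attained. (2) For even $n=p$, the smallest expected Stein loss is exactly $p$ times Euler's constant $0.577\ldots$, against $(1+o(1))p$ for i.i.d. data. (3) For even $n\ge p+10$ and $\nu=n/(n-p)\to\infty$, autocorrelation can reduce the inflation of the inverse from order $\nu$ to $(1+o(1))\log\nu$. The logarithmic order is optimal as long as the channel-averaged autocorrelation matrix of the whitened data has bounded norm. Without stationarity, the gain in (1) is unbounded.

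## 1 Introduction and Motivation

When the dimension $p$ is comparable to the sample size $n$, the sample covariance $S$ is noisy, its eigenvalues are too dispersed, and its inverse is too large. Linear shrinkage [LW04] replaces it by

$$C^{sh}(\lambda)=(1-\lambda)S+\lambda T,\qquad T=p^{-1}\operatorname{tr}(S)\,I.$$

Sancetta [San08] adapted the choice of $\lambda$ to time series, and Bartz and Müller [BM14] removed a finite-sample bias from his estimator. The motivation in [BM14] is that dependence reduces the effective sample size, increases the distortion of the spectrum, and therefore calls for more shrinkage. Their illustration is an autoregression with the same dynamics in every channel.

Much later work shares this kind of structure. Nonlinear shrinkage [BJ21] and temporal whitening [TY20] use separable space-time covariances, and the spectral limits in [LAP15] use simultaneously diagonalizable symmetric filters. Results for more general dependence, such as [SN14], give error rates in terms of its strength. These works do not determine how good $S$ can be under the most favourable autocorrelation. For i.i.d. data there is a universal barrier: whatever the distribution, the inverse of $S$ is inflated on average by at least $n/(n-p+1)$ [Mou22].

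Two observations from other fields suggest that independence need not be the best case. Certain correlations raise the capacity of a fading channel above its i.i.d. value [OO05], and random subsets of tight frames can be better conditioned than i.i.d. matrices [HZG17]. Our examples combine these two mechanisms in a stationary time series.

For stationary Gaussian data we prove (i) a sharp lower bound on the total variance of $S$, (ii) a log-determinant inequality that is sharp at $p=n$, and (iii) a logarithmic lower bound on the inverse, which depends on one autocorrelation parameter. One family of processes serves as the extremal example in all three cases. We also (iv) find the bound that replaces (i) when stationarity is dropped.

## 2 The best case for autocorrelated data

Let $X=(x_1,\dots,x_n)$ be the $p\times n$ data matrix, $S=XX^\top/n$ and $\Gamma_{st}=\mathbb E\,x_sx_t^\top$. The covariance $C=\Gamma_{tt}$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_p$ and trace $\tau$. Matrix norms and inner products are Frobenius. We measure the three defects of $S$ by

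$$V=\sum_{ij}\operatorname{Var}(S_{ij}),\qquad L=-\mathbb E\log\det(C^{-1}S),\qquad F=\frac1p\,\mathbb E\operatorname{tr}(CS^{-1}).$$

The total variance $V$ is the quantity estimated in [San08, BM14]. It determines their shrinkage intensity $\lambda^\star=V/\mathbb E\|S-T\|^2$. Since $\mathbb ES=C$, the number $L$ is the expected Stein loss of $S$. The inflation factor $F$ governs least squares: with design $X$ and independent noise of variance $\sigma^2$, the excess prediction risk is $\sigma^2Fp/n$. We set $L=F=\infty$ if $S$ is singular with positive probability.

For i.i.d. Gaussian data, the Wishart formulas give

$$V_{\rm iid}=\frac{\tau^2+\sum_i\gamma_i^2}{n},\qquad L_{\rm iid}=\sum_{j=n-p+1}^{n}\mathbb E\log\frac n{\chi^2_j},\qquad F_{\rm iid}=\frac n{n-p-1},$$

where the second requires $n\ge p$ and the third $n\ge p+2$.

**Rotating processes** Let $n$ be even and $\omega_k=(2k-1)\pi/n$ for $k=1,\dots,n/2$. Write $O(\omega)$ for the planar rotation by $\omega$. Take independent $\zeta_k\sim N(0,I_2)$ and stack the vectors $O(\omega_kt)\zeta_k$ into $z_t\in\mathbb R^n$. This process is stationary and Gaussian with covariance $I_n$.

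The sums $\sum_{t=1}^ne^{i(\omega_k+\omega_l)t}$ vanish for all $k,l$, and the sums $\sum_{t=1}^ne^{i(\omega_k-\omega_l)t}$ vanish for $k\ne l$. Hence the sample covariance of $z$ is exactly

$$\Xi=\operatorname{diag}(\xi_1,\xi_1,\dots,\xi_{n/2},\xi_{n/2}),$$

where the $\xi_k=|\zeta_k|^2/2$ are independent standard exponentials. A *rotating process* is $x_t=Uz_t$ for a fixed $p\times n$ matrix $U$. If $U_k$ denotes the $k$th pair of columns of $U$, then

$$S=U\Xi U^\top=\sum_k\xi_kB_k,\qquad C=\sum_kB_k,\qquad V=\sum_k\|B_k\|^2.\tag{1}$$

Here the $B_k=U_kU_k^\top$ can be any positive semidefinite matrices of rank at most two. Below, $\xi$ always denotes a standard exponential and $\gamma_E=-\mathbb E\log\xi$ is Euler's constant.

### 2.1 Theoretical results

**Assumption 1** (**A1**, Gaussianity)**.** *The $x_t$ are jointly Gaussian with mean zero and a common positive definite covariance $C$.*

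**Assumption 2** (**A2**, stationarity)**.** *$\Gamma_{st}$ depends only on $s-t$.*

**Remarks on the assumptions** We require no decay of the autocorrelation and no separability. In particular, $\Gamma_{st}$ need not be symmetric, so one channel may lead another.

**Theorem 1** (total variance)**.** *Let **A1** and **A2** hold. For all $n$ and $p$,*

$$nV\ \ge\ \tau^2+(2\gamma_1-\tau)_+^2.\tag{2}$$

*For each fixed $C$, rotating processes attain (2) in the limit of large even $n$. They attain it exactly if $C=I$ and $p$ is an even divisor of $n$. Moreover,*

$$\frac{V_{\rm iid}}V\ \le\ \beta:=\min\Big\{\frac32,\ 1+\frac{\sum_i\gamma_i^2}{(\sum_i\gamma_i)^2}\Big\}.$$

*For every fixed $\lambda\in[0,1]$, the risk $\mathbb E\|C^{sh}(\lambda)-C\|^2$ is at least $1/\beta$ times its i.i.d. value. The same is true of the intensity $\min\{\lambda^\star,1\}$.*

**Theorem 2** (log-determinant)**.** *Let **A1** and **A2** hold, with $p\le n$. For every $\theta>0$,*

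$$\mathbb E\log\det(I+\theta S)\ \le\ n\,\mathbb E\log(1+\theta\tau\xi/n).\tag{3}$$

*Furthermore,*

$$L\ \ge\ \gamma_En-\sum_{j=1}^{n-p}\mathbb E\log\frac n{\chi_j^2}.\tag{4}$$

*For even $n=p$, the process $z$ attains both bounds. If $n\to\infty$ through even values and $p/n\to1$, then the infimum of $L/p$ tends to $\gamma_E$, whereas $L_{\rm iid}/p\to1$.*

For the third result, let $K$ be the largest eigenvalue of the $n\times n$ matrix $p^{-1}\mathbb E\,X^\top C^{-1}X$. This is the autocorrelation matrix of the spatially whitened data, averaged over channels. For i.i.d. data, $K=1$.

**Theorem 3** (inverse)**.** *Let $p<n$ and $\nu=n/(n-p)$.*

*(a) Under **A1** and **A2**,*

$$F\ \ge\ \sqrt{\frac n{pK}}\,\Big(\log\frac p{n-p}-2\Big).$$

*(b) If $n$ is even and $n-p\ge10$, then for every positive definite $C$ there is a rotating process with covariance $C$, with $K\le n/p$, and with*

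$$F\ \le\ \frac np\,\log\big(1+3\nu\log(5\nu)\big).$$

*Thus, for such $n$ and $p$, the infimum of $F$ over stationary Gaussian processes with $K\le n/p$ is $(1+o(1))\log\nu$ as $\nu\to\infty$.*

The last result uses the Hurwitz–Radon number, defined by $\rho(n)=8a+2^b$ when $n$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$.

**Theorem 4** (without stationarity)**.** *Under **A1** alone, $nV\ge2\sum_i\gamma_i^2$. Equality is possible if and only if $p\le\rho(n)$.*

*Proofs.* All proofs are given in the supplemental material. □

**Remarks on the theorems** (i) By Theorem 1, the effective sample size $nV_{\rm iid}/V$ is at most $3n/2$. The ratio $\sum\gamma_i^2/(\sum\gamma_i)^2$ is the one that controls the variance term in Theorem 1 of [BM14]. When it tends to zero, their premise holds asymptotically for every stationary Gaussian process: the i.i.d. intensity is the smallest that can be needed.

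(ii) This conclusion does not extend to the whole spectrum. For $C=I$ and large $p=n$, the eigenvalues under $z$ have asymptotically the same variance as under i.i.d. sampling. Their Stein loss is nevertheless 42% smaller.

(iii) Theorem 3(b) shows that the barrier of [Mou22] fails by an unbounded factor for stationary data. For $n-p=10$, the inflation falls from order $n$ to order $\log n$.

(iv) For $C=I$, Theorem 4 permits a gain of $(p+1)/2$. The constant $3/2$ is therefore a consequence of stationarity.

## 3 Examples

The following values come from the formulas above. No simulation is involved.

| Quantity and setting | i.i.d. | Rotating process | Lower bound |
|---|---|---|---|
| $nV$, for $C=I_2$ and even $n$ | $6$ | $4$ | $4$ |
| $L/p$, for even $p=n\to\infty$ | $1$ | $0.577\ldots$ | $0.577\ldots$ |
| $F$, for $p=990$, $n=1000$ | $111.1$ | $\le7.61$ | $2.59$ if $K\le n/p$ |

**Symmetric lags** Isserlis' formula gives

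$$n^2V=\sum_{s,t}(\operatorname{tr}\Gamma_{st})^2+\sum_{s,t}\operatorname{tr}(\Gamma_{st}^2).\tag{5}$$

The terms with $s=t$ sum to $n^2V_{\rm iid}$. If every $\Gamma_{st}$ is symmetric, the other terms are nonnegative, so $V\ge V_{\rm iid}$. This covers the model $x_t=Ax_{t-1}+\epsilon_t$ with $A=\psi I$ simulated in [BM14].

**Rotating autoregressions** Take instead $p=2$, $A=\psi O(\pi/2)$ and $C=I$. A pair $(s,t)$ at lag $h\ge1$ contributes $-2\psi^{2h}$ to (5) if $h$ is odd, and $6\psi^{2h}$ if $h$ is even. Pairing each odd lag with the next even one shows that $V<V_{\rm iid}$ for all $n\ge2$ and $0<\psi^2\le1/3$. A gain thus occurs even with short memory.

The law of $z_1,\dots,z_n$ is itself the limit, as $\psi\uparrow1$, of stable autoregressions with $A=\psi\operatorname{diag}(O(\omega_k))$ and covariance $I$. At $p=n$ these come arbitrarily close to equality in (2) and (3).

## 4 Discussion

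For stationary Gaussian data, the answer to our question depends on the loss. In squared error, which analytic shrinkage minimizes, independence is within a factor $3/2$ of the best case. For the Stein loss at $p=n$, the best possible gain tends to $1/\gamma_E\approx1.73$. For the inverse, the gain is unbounded. Hence no single effective sample size describes what autocorrelation does to $S$.

The results have limits. They concern $S$ and its linear shrinkage, not arbitrary estimators. The extremal processes are sums of sinusoids tuned to $n$, and they mark what is possible rather than what is typical. Theorem 1 is sharp for every spectrum as $n\to\infty$, but we have shown Theorems 2 and 3 to be sharp only for $p/n\to1$. We do not know the optimal $L$ and $F$ at a fixed ratio $p/n<1$, nor whether $K$ can be removed from Theorem 3(a).

---

# Supplemental Material

## 1 Three lemmas on Gaussian matrices

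Any centered Gaussian matrix can be written as a finite sum $X=\sum_ag_aW_a$, with independent standard normal $g_a$ and fixed matrices $W_a$. For a fixed matrix $N$ of the same size, put

$$\mathcal B(N)=\mathbb E\operatorname{tr}(X^\top NX^\top N)=\sum_a\operatorname{tr}(W_a^\top NW_a^\top N).$$

We say that $X$ has *property P* if $\mathcal B(N)\ge0$ for all $N$. This means that the covariance of $X$ has a positive semidefinite partial transpose. The property is preserved under $X\mapsto AXB$, since this replaces $\mathcal B(N)$ by $\mathcal B(A^\top NB^\top)$.

**Time reversal** Positive block Toeplitz matrices are known to have positive partial transposes (see [GB02] for a stronger statement). We need the following explicit form. Let $J$ be the permutation matrix that reverses the order of the $n$ columns.

**Lemma 1.** *Under **A1** and **A2**, $\mathcal B(N)=\mathbb E\langle N,XJ\rangle^2$. In particular, $X$ has property P.*

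*Proof.* Let $N_t$ be the columns of $N$. Stationarity gives $\Gamma_{st}=\Gamma_{n+1-t,\,n+1-s}$. Therefore

$$\mathcal B(N)=\sum_{s,t}N_t^\top\Gamma_{st}N_s=\mathbb E\Big(\sum_tN_t^\top x_{n+1-t}\Big)^2.\qquad\square$$

**A resolvent inequality** The next step uses Gaussian integration by parts, a standard tool for resolvents [PS11]. Property P fixes the sign of the term that is usually treated as an error.

**Lemma 2.** *Let $X$ have property P and let $s>0$. Put $R=(sI+XX^\top)^{-1}$, $Q=(sI+X^\top X)^{-1}$, $H=\mathbb EXX^\top$ and $G=\mathbb EX^\top X$. Then*

$$\mathbb E\operatorname{tr}(X^\top RX)\le s\,\big[\operatorname{tr}(H\,\mathbb ER^2)\big]^{1/2}\big[\operatorname{tr}(G\,\mathbb EQ^2)\big]^{1/2}.$$

*Proof.* We have $\partial R/\partial g_a=-R(W_aX^\top+XW_a^\top)R$ and $I-X^\top RX=sQ$. Hence

$$\mathbb E\operatorname{tr}(X^\top RX)=\sum_a\mathbb E\,\frac{\partial}{\partial g_a}\operatorname{tr}(W_a^\top RX)=s\sum_a\mathbb E\langle RW_a,W_aQ\rangle-\mathbb E\,\mathcal B(RX).$$

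In the last term, the deterministic quadratic form $\mathcal B$ is evaluated at $RX$, so $\mathcal B(RX)\ge0$. Apply Cauchy–Schwarz to the first term, using $\sum_a\|RW_a\|^2=\operatorname{tr}(HR^2)$ and $\sum_a\|W_aQ\|^2=\operatorname{tr}(GQ^2)$. □

**A maximum principle** Lemma 2 involves the unknown matrices $H$ and $G$. We remove them by applying it at the maximizer of a suitable functional. We will use the identity

$$\mathbb E\varphi(\xi)=\mathbb E\varphi'(\xi),\tag{6}$$

which holds for smooth $\varphi$ with bounded derivative and $\varphi(0)=0$.

**Lemma 3.** *Let $X$ be an $n\times n$ centered Gaussian matrix with property P, and let $\kappa(X)=\mathbb E\|X\|^2/n$. Then*

$$\mathbb E\log\det(I+XX^\top)\le n\,\mathbb E\log(1+\kappa(X)\xi).$$

*Proof.* For $y\ge0$ define

$$f(y)=\log(1+y),\qquad u(y)=\frac y{1+y},\qquad\phi=f+u.$$

For each of these functions, write $f[X]=n^{-1}\mathbb E\operatorname{tr}f(XX^\top)$ and $f_0(\kappa)=\mathbb Ef(\kappa\xi)$, and likewise for $u$ and $\phi$. Direct differentiation gives

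$$y\phi'(y)=1-(1+y)^{-2},\qquad f(y)=\int_0^1\phi(ty)\,dt.\tag{7}$$

By (6) and (7),

$$u_0(\kappa)=\kappa\,\mathbb E(1+\kappa\xi)^{-2}=\kappa\big(1-\kappa\phi_0'(\kappa)\big).\tag{8}$$

Fix $\varepsilon>0$ and consider

$$\Psi(X)=\phi[X]-\phi_0(\kappa(X))-\varepsilon\kappa(X).$$

This is a continuous function of the covariance of $X$, and the covariances with property P form a closed cone. Jensen's inequality gives $\phi[X]\le\log(1+\kappa)+1$. Also $\phi_0(\kappa)\ge\log(1+\kappa)+\mathbb E\log\min\{1,\xi\}$. Thus $\Psi\to-\infty$ as $\kappa\to\infty$, and $\Psi$ attains its maximum $\Psi^*$ on the cone at some $X$.

Suppose that $\kappa=\kappa(X)>0$ at this maximizer, and put $\eta=\phi_0'(\kappa)+\varepsilon>0$. For symmetric $A$, the matrices $(I+tA)X$ and $X(I+tA)$ have property P. So the derivatives of $\Psi$ along these paths vanish at $t=0$. By (7), in the notation of Lemma 2 with $s=1$, this says

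$$I-\mathbb ER^2=\eta H,\qquad I-\mathbb EQ^2=\eta G.$$

Since $\operatorname{tr}H=n\kappa$ and $\operatorname{tr}H^2\ge n\kappa^2$, we obtain

$$\operatorname{tr}(H\,\mathbb ER^2)=n\kappa-\eta\operatorname{tr}H^2\le n\kappa(1-\eta\kappa).$$

The same bound holds for $\operatorname{tr}(G\,\mathbb EQ^2)$. Lemma 2 and (8) now give

$$u[X]\le\kappa(1-\eta\kappa)<u_0(\kappa).$$

On the other hand, $\Psi(\sqrt t\,X)\le\Psi^*$ for $0\le t\le1$. By (7),

$$f[X]=\int_0^1\phi[\sqrt t\,X]\,dt\le f_0(\kappa)+\frac{\varepsilon\kappa}2+\Psi^*.$$

Adding the last two inequalities gives $\Psi(X)<\Psi^*-\varepsilon\kappa/2$, a contradiction.

The maximizer is therefore $X=0$, and $\Psi^*=0$. Letting $\varepsilon\downarrow0$ shows that $\phi[X]\le\phi_0(\kappa(X))$ for every $X$ with property P. Apply this to $\sqrt t\,X$ and integrate over $t\in[0,1]$ to get $f[X]\le f_0(\kappa(X))$. □

## 2 Proof of Theorem 1

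**Lower bound** The first sum in (5) is at least $n\tau^2$, by its diagonal terms. By Lemma 1, the second sum is

$$\sum_a\mathcal B(W_a)=\|M\|^2,\qquad\text{where }M_{ab}=\langle W_a,W_bJ\rangle.$$

Work in the eigenbasis of $C$, and write the $i$th row of $X$ as $(A_ig)^\top$ with $g=(g_a)$. Then $M=\sum_iM_i$ with $M_i=A_i^\top JA_i$.

The matrix $A_iA_i^\top$ is positive semidefinite and Toeplitz with trace $n\gamma_i$, so it commutes with $J$. The nonzero eigenvalues of $M_i$ are those of $JA_iA_i^\top$, and up to sign these are the eigenvalues of $A_iA_i^\top$. Thus $M_i$ has rank at most $n$ and nuclear norm $n\gamma_i$.

Let $P=\operatorname{sign}(M_1)$, with $\operatorname{sign}(0)=0$. Its operator norm is one and $\|P\|\le\sqrt n$. Hence

$$\sqrt n\,\|M\|\ge\langle P,M\rangle\ge n\gamma_1-n\sum_{i>1}\gamma_i=n(2\gamma_1-\tau).$$

This proves (2).

**Sharpness** Put $\delta=(2\gamma_1-\tau)_+$. If $p=1$, take $B_k=2C/n$ in (1). For $p\ge2$, we claim that $C$ is a convex combination $\sum_l\pi_lC_l$ of diagonal matrices whose nonzero eigenvalues are $(\tau+\delta)/2$ and $(\tau-\delta)/2$.

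- If $\delta>0$, take $C_l=\gamma_1e_1e_1^\top+(\tau-\gamma_1)e_le_l^\top$ and $\pi_l=\gamma_l/(\tau-\gamma_1)$ for $l>1$.
- If $\delta=0$, the vector $(2\gamma_i/\tau)_i$ lies in the polytope $\{y\in[0,1]^p:\sum y_i=2\}$, whose vertices are the vectors $e_i+e_j$ with $i\ne j$.

Assign $m_l$ of the $n/2$ frequencies to $C_l$, with $2m_l/n\to\pi_l$, and use $B_k=\pi_lC_l/m_l$ at these frequencies. By (1), the covariance is exactly $C$, and

$$nV=\frac{\tau^2+\delta^2}2\sum_l\frac{n\pi_l^2}{m_l}\longrightarrow\tau^2+\delta^2.$$

If $C=I$ and $p$ is an even divisor of $n$, use $p/2$ disjoint coordinate pairs with $m_l=n/p$. Then $nV=p^2$ exactly.

**Consequences for shrinkage** We have $\sum\gamma_i^2\le(\tau^2+\delta^2)/2$. For $\delta=0$ this follows from $\sum\gamma_i^2\le\gamma_1\tau$, and for $\delta>0$ from $\sum\gamma_i^2\le\gamma_1^2+(\tau-\gamma_1)^2$. Together with (2), this gives $V_{\rm iid}/V\le\beta$.

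Put $D=\|C-\tau I/p\|^2$ and $w=\operatorname{Var}(\operatorname{tr}S)/p$. Isserlis' formula gives $w=2\sum_{s,t}\|\Gamma_{st}\|^2/(n^2p)\ge w_{\rm iid}$. Separating the trace from the traceless part, we find

$$\mathbb E\|C^{sh}(\lambda)-C\|^2=(1-\lambda)^2V+\big(1-(1-\lambda)^2\big)w+\lambda^2D,\qquad\lambda^\star=\frac V{V-w+D},$$

with $V/0$ read as $\infty$. The risk bound follows term by term. If $D\le w_{\rm iid}$, then $\lambda^\star\ge1$. Otherwise,

$$\lambda^\star\ge\frac{V_{\rm iid}/\beta}{V_{\rm iid}/\beta+D-w_{\rm iid}}\ge\frac{\lambda^\star_{\rm iid}}\beta.\qquad\square$$

## 3 Proof of Theorem 2

**The two inequalities** Append $n-p$ zero rows to $\sqrt{\theta/n}\,X$. The result has property P and $\kappa=\theta\tau/n$, so Lemma 3 gives (3).

For (4), replace $x_t$ by $C^{-1/2}x_t$, so that $C=I$. If $p=n$, then (3) implies

$$\mathbb E\log\det S\le n\,\mathbb E\log(\theta^{-1}+\xi).$$

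Letting $\theta\to\infty$ gives $L\ge\gamma_En$.

If $p<n$, we may assume that $X$ has rank $p$ almost surely. Append $n-p$ independent rows of standard white noise. This gives an $n$-dimensional stationary process with covariance $I$. By Gram–Schmidt, its sample covariance has determinant $\det S\cdot\prod_{j=1}^{n-p}(\chi_j^2/n)$. The case $p=n$ now yields (4).

**Sharpness** For the process $z$ we have $S=\Xi$, which gives equality in (3) and (4). The first $p$ coordinates of $z$ have $L=\gamma_Ep$ for every $p\le n$.

Finally, $\log j-2/j\le\mathbb E\log\chi_j^2\le\log j$. With $d=n-p\ge1$, the sum in (4) is therefore at most $d\log(en/d)+2(1+\log d)$. This is $o(n)$ when $d/n\to0$. The same estimate and Stirling's formula give $L_{\rm iid}=n-o(n)$. □

## 4 Proof of Theorem 3

Both $F$ and $K$ are unchanged by $x_t\mapsto C^{-1/2}x_t$, so we take $C=I$. Put $d=n-p$.

**Lower bound** Apply Lemma 2 to $X/\sqrt n$. Then $H=I$, and the largest eigenvalue of $G$ is $a^2:=Kp/n$. Put $m(s)=\mathbb E\operatorname{tr}(sI+S)^{-1}$, so that

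$$\mathbb E\operatorname{tr}R^2=-m'(s),\qquad\mathbb E\operatorname{tr}Q^2=-m'(s)+d/s^2.$$

The lemma gives $p-sm(s)\le as\,(-m'(s)+d/s^2)$. It follows that

$$-\frac{\mathrm d}{\mathrm ds}\big(e^{-s/a}m(s)\big)\ge\frac pa\,\frac{e^{-s/a}}s-\frac d{s^2}.$$

Integrate from $s_0=ad/p$ to infinity, and use $\int_y^\infty e^{-t}t^{-1}\,dt\ge\log(1/y)-\gamma_E$. This yields

$$pF\ge m(s_0)\ge\frac pa\Big(\log\frac pd-\gamma_E-1\Big),$$

which proves (a).

**The value of $K$ in the example** Take $x_t=Uz_t$ with $UU^\top=I$. Then

$$\mathbb E\,x_s^\top x_t=\sum_k\|U_k\|^2\cos\big(\omega_k(s-t)\big),\qquad\|U_k\|^2\le2.$$

The matrices $\big(2\cos(\omega_k(s-t))\big)_{s,t}$ are positive semidefinite and sum to $nI$. Hence $K\le n/p$ for every such $U$. It remains to bound the average of $F$ over a random choice of $U$.

**A recursion** For even $N\ge p+2$, let $W$ be a $p\times N$ standard Gaussian matrix with columns $w_j$. Let $\Xi$ be the $N\times N$ version of the matrix in (1), independent of $W$. Put

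$$U=(WW^\top)^{-1/2}W,\qquad Y_N=W\Xi W^\top,\qquad T_N=\mathbb E\operatorname{tr}(U\Xi U^\top)^{-1}.$$

The matrices $U$ and $WW^\top$ are independent, and $\mathbb E(WW^\top)^{-1}=I/(N-p-1)$. Therefore

$$\mathbb E\operatorname{tr}Y_N^{-1}=\frac{T_N}{N-p-1}.\tag{9}$$

By symmetry between the columns,

$$T_N=\mathbb E\operatorname{tr}(WW^\top Y_N^{-1})=N\,\mathbb E\,w_1^\top Y_N^{-1}w_1.$$

Suppose $N\ge p+4$, and let $Y'$ be $Y_N$ with the first two columns omitted. It has the law of $Y_{N-2}$ and is independent of $(\xi_1,w_1)$. Put $q=w_1^\top Y'^{-1}w_1$. Since $Y_N\succeq Y'+\xi_1w_1w_1^\top$, the Sherman–Morrison formula, (6) and Jensen's inequality give

$$\frac{T_N}N\le\mathbb E\frac q{1+\xi_1q}=\mathbb E\log(1+\xi_1q)\le\log(1+\mathbb Eq).$$

By (9),

$$T_N\le N\log\Big(1+\frac{T_{N-2}}{N-p-3}\Big).\tag{10}$$

**A starting value** Suppose $N\ge p+5$ and put $i=\lfloor(N-p-1)/4\rfloor\ge1$. Discard the $i$ smallest of the $N/2$ exponentials, together with their columns. Then $Y_N\succeq\xi_{(i+1)}W'W'^\top$, where $W'$ is a $p\times(N-2i)$ standard Gaussian matrix independent of the exponentials.

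The order statistic $\xi_{(i+1)}$ is at least $1-e^{-\xi_{(i+1)}}$, which has the law $\operatorname{Beta}(i+1,N/2-i)$. Thus $\mathbb E\,\xi_{(i+1)}^{-1}\le N/(2i)$. By (9),

$$T_N\le(N-p-1)\,\frac N{2i}\,\frac p{N-p-1-2i}\le\frac{Np}i.\tag{11}$$

**Conclusion** For $d\ge10$ we have $\lfloor(d-5)/4\rfloor\ge d/12$, $d-5\ge d/2$ and $d-3\ge0.7d$. Apply (11) with $N=n-4$, and then (10) twice:

$$T_{n-4}\le\frac{12n^2}d,\qquad T_{n-2}\le n\log(1+24\nu^2)\le2n\log(5\nu),\qquad T_n\le n\log\big(1+3\nu\log(5\nu)\big).$$

Since $T_n$ is the average of $pF$ over $U$, some fixed $U$ has $pF\le T_n$. This proves (b). The final statement follows from (a) and (b), because $\nu\to\infty$ implies $p/n\to1$. □

## 5 Proof of Theorem 4

We use the Hurwitz–Radon theorem [Rad22]: there are $p$ real orthogonal $n\times n$ matrices with $A_i^\top A_j+A_j^\top A_i=0$ for all $i\ne j$ if and only if $p\le\rho(n)$. The construction below is the orthogonal design of [TJC99] with Gaussian symbols.

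**Lower bound** In the eigenbasis of $C$, write the $i$th row of $X$ as $\sqrt{\gamma_i}\,(A_ig)^\top$. The matrix $A_iA_i^\top$ has unit diagonal, so

$$\operatorname{Var}(S_{ii})=\frac{2\gamma_i^2}{n^2}\,\|A_iA_i^\top\|^2\ge\frac{2\gamma_i^2}n.$$

Summing over $i$ gives the bound.

**Equality** Equality forces $A_iA_i^\top=I$ for all $i$. It also forces $S_{ij}=0$ almost surely for $i\ne j$, that is, $A_i^\top A_j+A_j^\top A_i=0$. Multiplying on the right by $A_j^\top$ gives $A_i^\top=-A_j^\top A_iA_j^\top$, so all $A_i$ have the same $n$-dimensional row space. In an orthonormal basis of that space they satisfy the Hurwitz–Radon equations. Hence $p\le\rho(n)$.

Conversely, take such orthogonal matrices and $g\sim N(0,I_n)$. For $i\ne j$, the matrix $A_iA_j^\top$ is antisymmetric and so has zero diagonal. Each $x_t$ therefore has covariance $C$. Moreover $S=(|g|^2/n)\,C$, which gives $nV=2\sum_i\gamma_i^2$. □
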